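\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Reg}{\mathsf{Regret}^T}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fit}{\operatorname{fit}}
\newcommand{\spn}{\operatorname{span}}
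\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Aim}{\mathsf{Aim}}
\newcommand{\Loss}{\mathsf{Loss}}

\title{What Are $k$ Informed Prices Worth?\\ Minimax Regret for Learning to Price with Resource Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a seller of $n$ products with shared resources and unknown linear demand. She can obtain $k$ informed prices, which are accurate forecasts of mean demand at prices that she selects during the season. We determine the local minimax regret for every $k$ and every forecast error, up to constant factors and an additive $O(\log T)$, without a non-degeneracy condition. Suppose that the scarce resources leave $s\ge1$ free directions. With exact forecasts, the regret is of order $\sqrt T$ for $k<s$, of order $T^{s/(2s+k)}$ for $s\le k<n$, and $O(\log T)$ for $k\ge n$. If the slope matrix is known to be symmetric, the regret is of order $T^{1/(k+2)}$ until $k$ reaches $n$ or exceeds the rank of the tight resource constraints, and it is then $O(\log T)$. A forecast error $\epsilon$ adds $\min\{\epsilon^2T,\sqrt T\}$. Timing is essential: below the logarithmic threshold, the same informed prices collected before the season leave the regret at $\sqrt T$. Our algorithm lets one informed price correct two directions at different scales. Our lower bounds hold for all adaptive randomized policies in every fixed dimension.
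\end{abstract}

\section{Introduction}

A seller who learns demand from her own sales pays for every experiment. For one product with linear demand, the total cost over $T$ periods is of order $\sqrt T$. It falls to order $\log T$ if she knows the mean demand at a single price away from the optimum \citep{keskin2014}. \citet{ao2025} carried this idea to many products with resource constraints. They call a price together with a demand forecast of certified accuracy an \emph{informed price}, and they ask how far it takes the seller from no information towards full information.

An informed price comes from a test market or a forecasting study at one price vector. A firm can afford only a few such studies, but it decides where and when to run them. How many does it need, at which prices, and what does each one buy? Exact forecasts at $n+1$ affinely independent prices reveal the whole demand function. With fewer than $n$, part of the slope matrix must still be learned by experiment, so one might expect the regret to stay at $\sqrt T$.

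We show that it does not, and we find the complete trade-off. Sales data tell the seller where to place an informed price, and a well-placed informed price multiplies the precision of the sales data. The resource constraints determine the rate at which this happens.

\subsection{Preliminaries}

There are $n$ products, $m$ resources and $T$ periods. The consumption matrix is $A\in\R_+^{m\times n}$, and the initial capacity is $Tc$ with $c\in\R^m_{>0}$. In period $t$ the seller posts $p^t\in\Pcal=[L,U]^n$, where $0\le L<U$, and observes the demand $d^t=f_\theta(p^t)+\xi^t$. Given the past, $\xi^t$ is centered and $\sigma$-sub-Gaussian. If the remaining capacity covers $Ad^t$, she consumes this amount and earns $(p^t)^\top d^t$. Otherwise the demand is lost and the season ends. She may also end the season voluntarily.

\begin{assumption}[Linear demand]\label{as:linear}
We have $f_\theta(p)=\alpha+Bp$, where $\theta=(\alpha,B)$ is unknown and $B+B^\top$ is negative definite. The \emph{general model} imposes nothing more. In the \emph{symmetric model} the seller knows that $B=B^\top$.
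\end{assumption}

At most $k$ times, before or between periods, the seller may \emph{request} an informed price. She names $q\in[0,U]^n$ and receives $y$ with $|y-f_\theta(q)|\le\epsilon$. The bound $\epsilon$ is known, and the error may depend arbitrarily on the past. A request uses no time and no capacity.

Write $M=B^{-1}$, let $g_\theta(d)=M(d-\alpha)$ be the inverse demand, and let $r_\theta(d)=d^\top g_\theta(d)$. The fluid problem is
\begin{equation}\label{eq:fluid}
r^\star_\theta=\max_{d\in\Dcal}r_\theta(d),\qquad \Dcal=\{d\in\R^n:Ad\le c\}.
\end{equation}
It has a unique solution $d^\star_\theta$, with price $p^\star_\theta=g_\theta(d^\star_\theta)$.

\begin{assumption}[Interior price]\label{as:interior}
The price $p^\star_\theta$ lies in the interior of $\Pcal$.
\end{assumption}

We call $\theta$ \emph{regular} if both assumptions hold. Adding the price bounds to \eqref{eq:fluid} then changes nothing. The regret $\Reg_\theta(\pi)$ of a policy $\pi$ is $Tr^\star_\theta$ minus its expected revenue.

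The vector of opportunity costs is
\[
\mu_\theta=\nabla r_\theta(d^\star_\theta)=p^\star_\theta+M^\top d^\star_\theta=A^\top\lambda,
\]
where $\lambda\ge0$ is any optimal multiplier. It exposes the face $F_\theta=\arg\max_{d\in\Dcal}\mu_\theta^\top d$. Two integers describe the role of the resources:
\[
s(\theta)=\dim F_\theta,\qquad a(\theta)=\text{the rank of the rows of $A$ that are tight at }d^\star_\theta .
\]
We call $s(\theta)$ the number of \emph{free directions}. We always have $s(\theta)\ge n-a(\theta)$, with equality if every tight resource has a positive multiplier. We allow zero multipliers and linearly dependent tight rows.

\subsection{Main Results and Contributions}

For $s\ge1$, define two thresholds by
\[
(k_0,k_1)=\begin{cases}(s,\;n)&\text{in the general model},\\ (1,\;\min\{n,a+1\})&\text{in the symmetric model}.\end{cases}
\]
Let $x=0$ if $k<k_0$ and $x=k/k_0$ otherwise, and put
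\begin{equation}\label{eq:rate}
\Phi=T^{1/(2+x)}\,\mathbf 1\{k<k_1\}+\min\{\epsilon^2T,\sqrt T\}.
\end{equation}
For $s=0$ put $\Phi=0$.

\textbf{The Value of $k$ Informed Prices}. Around every regular instance, the minimax regret is of order $\Phi$, up to an additive $O(\log T)$ (Corollary \ref{cor:main}). For $\epsilon=0$ and $s\ge1$ this reads as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $k<k_0$ & $k_0\le k<k_1$ & $k\ge k_1$\\
\midrule
General model & $\Theta(\sqrt T)$ & $\Theta\big(T^{s/(2s+k)}\big)$ & $O(\log T)$\\
Symmetric model & $\Theta(\sqrt T)$ & $\Theta\big(T^{1/(k+2)}\big)$ & $O(\log T)$\\
\bottomrule
\end{tabular}
\end{center}
The middle column is our main contribution, and it has no logarithmic slack. For example, take the general model with $n=6$ and $s=2$. The exponents for $k=0,\dots,6$ are $\frac12,\frac12,\frac13,\frac27,\frac14,\frac29,0$. In the general model, scarcity lowers $s$ and makes each informed price more valuable. In the symmetric model, one informed price gives $O(T^{1/3})$ however many products there are.

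\textbf{Shared Corrections}. The natural way to use $k$ requests in the general model is to divide them among the $s$ free directions. This yields only $x=\lfloor k/s\rfloor$. Algorithm \ref{alg:shared} attains $x=k/s$ by letting one request finish one direction and start the next.

\textbf{Lower Bounds for Adaptive Requests}. An exact forecast distinguishes almost any two instances, so the usual two-point argument fails. We construct a continuous family on which the sales of a low-regret policy carry almost no information. We then bound how quickly exact requests can shrink the remaining uncertainty (Theorem \ref{thm:lower}).

\textbf{Informed Prices Collected in Advance}. If $k<k_1$ and all requests precede the season, the regret is $\Omega(\sqrt T)$ (Proposition \ref{prop:advance}). In particular, the logarithmic bound stated for one given informed price in Theorem 4.3 of \citet{ao2025} cannot hold uniformly for $n\ge2$ without further conditions.

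\subsection{Other Related Literature}

Three lines of work are related to ours: (i) pricing with resource constraints; (ii) learning with offline data or queries; (iii) matrix--vector query complexity.

\textbf{Pricing with resource constraints}. The fluid benchmark goes back to \citet{gallego1994}. For known demand, \citet{jasin2014} obtains logarithmic loss with a self-adjusting price control, and \citet{wang2022} and \citet{ao2025} analyze re-solving. The last stage of our policy is Jasin's control, run with an estimated slope. Unknown demand is studied by \citet{besbes2012} and \citet{chen2021}, among others. When $s=0$, learning amounts to finding a root, whose logarithmic cost is classical \citep{lai1979}.

\textbf{Learning with offline data or queries}. \citet{bu2020} find the optimal regret for one product with given offline data, and \citet{zhang2025} add contexts and bias. The closest works are \citet{ao2025} and its sequel \citep{ao2026}. The sequel treats one given informed price under additional conditions, including a symmetric slope and alignment of that price with the resource constraints. Our seller must find well-aligned prices herself, and the exponents in \eqref{eq:rate} measure how well she can do so. Other kinds of queries appear in online learning \citep{bhaskara2022,bacchiocchi2026} and in revenue maximization from samples \citep{jin2026}.

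\textbf{Matrix--vector query complexity}. Using a statistical estimate to precondition a few exact evaluations is a known idea in distributed optimization \citep{shamir2014}. \citet{arjevani2015} prove related lower bounds for a structured class of algorithms in high dimension. Our lower bound follows the principle of tracking the part of a random matrix that adaptive products leave hidden \citep{braverman2020,derezinski2026}. The latter paper also shows how costly it is to lack products with the transpose, which is one source of the difference between our two models. We need the exact power of the preconditioning error, in fixed dimension and up to the last query, and we prove this from scratch.

\textbf{Notation}. We write $|\cdot|$ for the Euclidean norm of a vector or of the entries of $\theta$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The orthogonal projection onto $K$ is $\Pi_K$. Constants $C,\kappa>0$ may change from line to line. They may depend on the instance class and on $A,c,\Pcal,\sigma$, but not on $T$ or $\epsilon$. Neighborhoods are taken within the model under consideration.

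\section{Algorithm and Regret with Chosen Informed Prices}

The seller knows a compact set $\Theta$ of regular instances that contains $\theta$. In this section, $s$ and $a$ are the maxima of $s(\cdot)$ and $a(\cdot)$ over $\Theta$. The next lemma takes the place of a non-degeneracy condition.

\begin{lemma}\label{lem:geometry}
Every regular $\theta$ has a neighborhood of regular instances $\theta'$ on which $F_{\theta'}\subseteq F_\theta$ and $a(\theta')\le a(\theta)$. Moreover, there is $\rho_0>0$ such that the closed $\rho_0$-ball around each $\hat\theta\in\Theta$ consists of regular instances and admits
\begin{itemize}
\item[(i)] an $s$-dimensional subspace $K$ that contains $d^\star_{\theta'}-d^\star_{\hat\theta}$ for all $\theta'$ in the ball;
\item[(ii)] a set $I$ of at most $a$ independent rows of $A$ whose span contains $\mu_{\theta'}^\top$ for all $\theta'$ in the ball.
\end{itemize}
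\end{lemma}

Fix $h>0$ so small that $h\|A\|\le\min\{U,c_1,\dots,c_m\}$, and that $g_{\theta'}(d)\in\Pcal$ whenever $\theta'$ is within $\rho_0$ of $\Theta$ and $|d-d^\star_{\theta'}|\le h(2+|d^\star_{\theta'}|)$. Then fix a sufficiently small $\rho\le\rho_0$ and a sufficiently large $C_1$.

Algorithm \ref{alg:main} has three stages. A pilot of $J$ periods estimates $\theta$ to accuracy about $\delta=J^{-1/2}$. Doubling epochs then calibrate the estimate to the informed prices and to recent sales. Finally, the estimate is frozen and cumulative demand is steered to its target.

\begin{algorithm}[tb]
\caption{Calibrate-then-steer}\label{alg:main}
\begin{algorithmic}[1]
\STATE For $J$ periods, cycle through $n+1$ fixed affinely independent prices in $\Pcal$.
\STATE Let $\hat\theta_0$ be a point of $\Theta$ closest to the least-squares estimate. Put $\hat d=d^\star_{\hat\theta_0}$, let $\Ncal$ be the closed $\rho$-ball around $\hat\theta_0$, and take $K$ and $I$ from Lemma \ref{lem:geometry}.
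\STATE Let $j^*$ be the largest integer with $T_1:=2^{j^*}J\le T/2$.
\FOR{$j=0,\dots,j^*-1$}
\STATE Make the requests scheduled for epoch $j$.
\STATE Post $p_j=p^\star_{\hat\theta_j}$ for $N_j=2^jJ$ periods, and let $\bar y_j$ be the average demand.
\STATE With the informed prices $(q_l,y_l)$ obtained so far (an empty maximum is $0$), compute
\[
\hat\theta_{j+1}\in\arg\min_{\theta'\in\Ncal}\Big\{|f_{\theta'}(p_j)-\bar y_j|+\max_l|f_{\theta'}(q_l)-y_l|+\omega|\theta'-\hat\theta_0|\Big\}.
\]
\ENDFOR
\STATE Put $\bar\theta=\hat\theta_{j^*}$ and $\bar d=d^\star_{\bar\theta}$.
\FOR{$t=T_1,\dots,T-1$}
\STATE Compute $w_t=\big(t\bar d-\sum_{i\le t}d^i\big)/(T-t)$.
\STATE If $|w_t|>h$ or $t=T-1$, end the season. Otherwise post $p^{t+1}=g_{\bar\theta}(\bar d+w_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The pilot length $J$, the weight $\omega$ and the requests are given by the first of the following cases that applies.

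\textbf{Case (I): $s=0$, or $\epsilon>T^{-1/4}$, or $k<k_0$.} Make no requests. If $s=0$, take $J=\lceil C_1\log T\rceil$ and $\omega=0$. Otherwise take $J=\lceil\sqrt T\rceil$ and $\omega=1$.

\textbf{Case (II): $k\ge k_1$.} Take $J=\lceil C_1\log T\rceil$ and $\omega=0$, and make all requests in epoch $0$. If $k\ge n$, request $g_{\hat\theta_0}(\hat d+hv)$ for each coordinate vector $v$. Otherwise the model is symmetric and $k\ge a+1$. Then request the zero price and the prices $hA_i^\top$ for the rows $A_i$ in $I$.

\textbf{Case (III): general model, $s\le k<n$.} Take $J=\lceil T^{1/(2+x)}\rceil$ and $\omega=\delta^x$. Run Algorithm \ref{alg:shared} in epoch $0$.

\textbf{Case (IV): symmetric model, $1\le k<k_1$.} Take $J=\lceil T^{1/(k+2)}\rceil$. For $l=1,\dots,k$, let $j_l$ be the first epoch with $N_j\ge J^l$. In epoch $j=j_l$ request $g_{\hat\theta_j}\big((1+h)d^\star_{\hat\theta_j}\big)$. After $l$ requests, use $\omega=\delta^l+\epsilon$. Each request is thus the promotion predicted to raise the demand for all products by the same percentage.

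\begin{algorithm}[tb]
\caption{Shared corrections}\label{alg:shared}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x=k/s$, an orthonormal basis $u_1,\dots,u_s$ of $K$, and $\Pi^\perp=\Pi_{K^\perp}$.
\STATE $\Aim(v)$ requests the projection of $g_{\hat\theta_0}(\hat d+hv)$ onto $\Pcal$, receives $y$, and returns $(y-\hat d)/h$.
\STATE $z_1\leftarrow\Aim(u_1)$.
\FOR{$l=2,\dots,k$}
\STATE $i\leftarrow\lceil(l-1)/x\rceil$.
\IF{$\lceil l/x\rceil=i$}
\STATE $z_i\leftarrow z_i+|\Pi^\perp z_i|\,\Aim\big(-\Pi^\perp z_i/|\Pi^\perp z_i|\big)$, with $0/0=0$.
\ELSE
\STATE $z_{i+1}\leftarrow\Aim\big(u_{i+1}-\delta^{1-x}\Pi^\perp z_i\big)$, and then $z_i\leftarrow z_i+\delta^{x-1}z_{i+1}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\pi$ be Algorithm \ref{alg:main}. For all sufficiently large $T$, all $k$ and $\epsilon$, and all $\theta\in\Theta$, we have $\Reg_\theta(\pi)\le C(\Phi+\log T)$.
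\end{theorem}

The proof is in Appendix \ref{app:upper} and rests on three ideas. \textbf{Step I}: the optimal price is sensitive to the slope error $E=\hat M-M$ through the vector $\Pi_KE^\top d^\star$. It therefore suffices to know $M$ on $K$. If $M$ is symmetric, it also suffices to know $Md^\star$. \textbf{Step II}: the seller names prices, whereas these directions lie in demand space. So she aims at them with her estimate and misses by about $\delta$. Further requests reduce the miss to $\delta^x$. The remaining price error is the miss times the slope error, that is, $\delta^{1+x}$. \textbf{Step III}: steering turns squared price errors into regret. The total is $J+TJ^{-(1+x)}+\epsilon^2T+\log T$, which our choice of $J$ balances.

To see how a fractional $x$ arises, take $s=2$ and $k=3$. The first request gives $z_1\approx u_1$, at distance $\delta$ from $K$. The second aims at $u_2$ minus the residual of $z_1$ magnified by $\delta^{-1/2}$. Its answer $z_2$ is at distance $\delta^{1/2}$ from $K$, but $z_1+\delta^{1/2}z_2$ is at distance $\delta^{3/2}$. The third request brings $z_2$ to distance $\delta^{3/2}$ as well. In general, the work is divided as in the wrap-around scheduling rule of \citet{mcnaughton1959}.

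\section{Lower Bound with Chosen Informed Prices}

We now show that no choice of prices or request times does better, around any instance.

\begin{theorem}\label{thm:lower}
Let $\theta^\circ$ be regular, let $s=s(\theta^\circ)$ and $a=a(\theta^\circ)$, and let $\Theta$ be any neighborhood of $\theta^\circ$ consisting of regular instances. Let the noise be i.i.d.\ $N(0,\sigma^2I_n)$ with $\sigma>0$. For all $T\ge2$, $k$ and $\epsilon$, and every policy $\pi$, there are $\theta\in\Theta$ and admissible forecast errors such that
\[
\Reg_\theta(\pi)\ge\kappa\,\Phi-C\sqrt{\log T}.
\]
\end{theorem}

By Lemma \ref{lem:geometry}, the maxima of $s(\cdot)$ and $a(\cdot)$ over a small ball are attained at its center. The two theorems therefore combine.

\begin{corollary}\label{cor:main}
Let $\Theta$ be a sufficiently small closed ball around a regular instance. Let $R^\star$ be the minimax regret over $\Theta$, the noise laws and the forecast errors. Then, for all $T\ge2$, $k\ge0$ and $\epsilon\ge0$,
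\[
\kappa\,\Phi-C\sqrt{\log T}\;\le\;R^\star\;\le\;C(\Phi+\log T).
\]
\end{corollary}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. \textbf{Step I}: we perturb $M$ at scale $\delta$, except in the few directions that move the optimal price. There we use the smaller scale $\eta=\delta^{1+x}$. All the resulting demand functions pass through one point, which lies within $O(\eta)$ of every optimum. \textbf{Step II}: a low-regret policy stays near this point, so its sales can be simulated without knowing the instance. What remains is an algorithm that makes $k$ matrix--vector products. \textbf{Step III}: each product can shrink a suitable volume by at most a factor of order $\delta$. This leaves an undetected perturbation that moves the optimal price by order $\eta$.

\section{Regret with Informed Prices Collected in Advance}

Our policy places its requests with an estimate whose error vanishes as $T$ grows. Before the season no such estimate exists, and the intermediate rates disappear.

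\begin{proposition}\label{prop:advance}
In the setting of Theorem \ref{thm:lower}, let $s\ge1$, $k<k_1$ and $\epsilon=0$. Suppose that $\pi$ makes all its requests before period $1$, possibly adaptively. Then $\sup_{\theta\in\Theta}\Reg_\theta(\pi)\ge\kappa\sqrt T$ for all sufficiently large $T$.
\end{proposition}

The proof is in Appendix \ref{app:advance}. A single given informed price is a special case with $k=1$. For $n\ge2$ and $s\ge1$, it therefore cannot give logarithmic regret on any neighborhood in the general model. The algorithm of \citet{ao2025} may also turn away the demand for some products. With ample capacity and positive mean demand this only lowers expected revenue, so the conclusion applies to that algorithm too.

Their numerical example illustrates the role of timing. It has two products, a symmetric slope, and one resource that is tight with multiplier zero. For any price box that contains its optimum in the interior, $s=2$ and $a=1$. Around this instance, in the symmetric model, one exact informed price gives regret $\Theta(\sqrt T)$ if it is collected in advance. It gives $\Theta(T^{1/3})$ if it is requested after about $T^{1/3}$ periods. Two informed prices give $O(\log T)$.

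\section{Conclusions}

We have determined what any number of informed prices is worth to a resource-constrained seller who faces linear demand.
\begin{enumerate}
\item \textbf{The trade-off}: between $\sqrt T$ and $\log T$ lie the rates $T^{s/(2s+k)}$, or $T^{1/(k+2)}$ under symmetry. They are optimal around every regular instance, degenerate or not.
\item \textbf{Accuracy}: when $s\ge1$, forecast error contributes the separate term $\min\{\epsilon^2T,\sqrt T\}$, which further requests cannot remove.
\item \textbf{Timing}: fewer than $k_1$ informed prices improve the exponent only if sales data guide them.
\end{enumerate}
Our constants depend on the instance and the dimension, and we do not resolve the regret below order $\log T$. Optimal prices on the boundary of $\Pcal$ and nonlinear demand remain open.

\newpage
\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We drop the subscript $\theta$ for the true instance. Every constant that multiplies $\rho$ below is independent of $\rho$. We first run the algorithm as if all demand could be served, and account for capacity in the wrap-up. In Case (I) no forecast is used, so in this proof we set $\epsilon=0$ and $x=0$ there. Put $\eta=0$ when $J=\lceil C_1\log T\rceil$, and $\eta=\delta^{1+x}$ otherwise. It suffices to bound the regret by a multiple of
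\[
\Gamma=J+\log T+T\eta^2+T\epsilon^2 .
\]

\subsection{The pilot and the fluid solution}

The pilot design is fixed and balanced, so $Z=C(1+|\hat\theta_0-\theta|/\delta)$ has sub-Gaussian tails uniformly in $T$. Here $C\ge1$ is a large constant. Hence, for a suitable $C_0$, the event
\[
\Acal=\{|\hat\theta_0-\theta|\le C_0\delta\sqrt{\log T}\}
\]
has probability at least $1-T^{-2}$. For large $C_1$ and $T$ it implies $\theta\in\Ncal$. We work on $\Acal$, which is determined at time $J$, and all expectations include its indicator.

For $\theta'\in\Ncal$, let $b=g_{\theta'}-g$. This is an affine map with linear part $E=M'-M$, and $\|E\|\le C|\theta'-\theta|\le C\rho$. Define
\[
\err(\theta')=|b(d^\star)|+|\Pi E^\top d^\star|,\qquad \fit(\theta')=|b(d^\star)|+\max_l|b(y_l)|,
\]
where $\Pi$ is the identity in Case (IV) and $\Pi_K$ otherwise. Let $d'=d^\star_{\theta'}$. Strong concavity and the optimality of $d'$ give $\nabla r_{\theta'}(d^\star)^\top(d'-d^\star)\ge\kappa|d'-d^\star|^2$. Since $\nabla r_{\theta'}(d^\star)=\mu+b(d^\star)+E^\top d^\star$ and $d'-d^\star\in K$,
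\[
\kappa|d'-d^\star|^2+\mu^\top(d^\star-d')\le\err(\theta')\,|d'-d^\star|.
\]
Both terms on the left are nonnegative. Also $p^\star_{\theta'}-p^\star=M'(d'-d^\star)+b(d^\star)$. Therefore
\begin{equation}\label{eq:stable}
|d'-d^\star|+|p^\star_{\theta'}-p^\star|\le C\err(\theta'),\qquad \mu^\top(d^\star-d')\le C\err(\theta')^2 .
\end{equation}

\subsection{What the informed prices certify}

Write $e_j=\err(\hat\theta_j)$. In each case we find $\zeta\ge0$ such that
\begin{equation}\label{eq:cert}
\err(\theta')\le C\big(\fit(\theta')+\epsilon+\zeta|\theta'-\theta|\big)\qquad\text{for all }\theta'\in\Ncal.
\end{equation}

\paragraph*{Case (I).} If $s=0$, then $\Pi=0$ and $\zeta=0$ works. Otherwise take $\zeta=1$.

\paragraph*{Case (II).} We show that $\zeta=0$ works. Note that $|b(f(q_l))|\le\fit(\theta')+C\epsilon$. If $k\ge n$, the vectors $f(q_l)-d^\star$ are within $C\rho$ of $h$ times the coordinate vectors. For small $\rho$ this gives $\|E\|\le C(\fit(\theta')+\epsilon)$.

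In the remaining subcase, Lemma \ref{lem:geometry}(ii) shows that $\mu$ is an affine combination of the $q_l$ with bounded coefficients. By symmetry, $f(\mu)=f(p^\star)+BMd^\star=2d^\star$. Thus $|b(2d^\star)|\le C(\fit(\theta')+\epsilon)$. It remains to note that $E^\top d^\star=Ed^\star=b(2d^\star)-b(d^\star)$.

\paragraph*{Case (III).} We show that $\zeta=(2Z)^k\delta^x$ works. If $|v|\le2$, the projection in $\Aim$ is inactive. Since $\epsilon\le T^{-1/4}\le\delta$, we then have
\begin{equation}\label{eq:aim}
|\Aim(v)-v|\le Z\delta .
\end{equation}
We claim that after request $l$, with $i=\lceil l/x\rceil$,
\begin{equation}\label{eq:depth}
|\Pi^\perp z_i|\le(2Z)^l\delta^{\,l-(i-1)x}.
\end{equation}
The exponent of $\delta$ is a positive multiple of $1/s$. Also $Z\le C\sqrt{\log T}$, and $\delta$ is polynomially small in $T$. So all such bounds are $o(1)$.

For $l=1$ the claim follows from \eqref{eq:aim}. In the first branch of Algorithm \ref{alg:shared}, \eqref{eq:aim} shows that $|\Pi^\perp z_i|$ is multiplied by at most $Z\delta$, which preserves the claim. In the second branch, with $i=\lceil(l-1)/x\rceil$, we have $0<l-ix\le1$. The target $v$ satisfies $|\Pi^\perp v|\le(2Z)^{l-1}\delta^{l-ix}=o(1)$, so \eqref{eq:aim} applies. It gives
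\[
|\Pi^\perp z_{i+1}|\le(2Z)^{l-1}\delta^{l-ix}+Z\delta\le(2Z)^l\delta^{l-ix},
\]
which proves \eqref{eq:depth}. The updated $z_i$ has residual $\delta^{x-1}\Pi^\perp(\Aim(v)-v)$, of norm at most $Z\delta^x$, and is never changed again. Since $k-(s-1)x=x$, at the end we have $|\Pi^\perp z_i|\le\zeta$ for all $i\le s$.

The same estimates give $\Pi z_i=u_i+\delta^{x-1}u_{i+1}+o(1)$, with $u_{s+1}=0$. As $x\ge1$, these vectors form a basis of $K$ whose least singular value is at least $\kappa$. Each $z_i$ is a linear combination of the vectors $y_l-\hat d$ with bounded coefficients. Moreover,
\[
E(y_l-\hat d)=b(y_l)-b(d^\star)-E(\hat d-d^\star),
\]
where $\hat d-d^\star$ lies in $K$ and has norm at most $C\rho$. Consequently
\[
\|E\Pi\|\le C\max_i\big(|Ez_i|+\zeta\|E\|\big)\le C\big(\fit(\theta')+\rho\|E\Pi\|+\zeta\|E\|\big).
\]
For small $\rho$ the middle term can be absorbed, and \eqref{eq:cert} follows.

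\paragraph*{Case (IV).} For large $T$ the epochs $j_l$ are distinct and precede $j^*$, because $J^k=o(T)$. After request $l$ we take $\zeta=e_{j_l}$. For any $\theta'$ and $d$ we have $f(g_{\theta'}(d))=d+Bb(d)$. By symmetry,
\begin{equation}\label{eq:ray}
b((1+h)d^\star)=b(d^\star)+hE^\top d^\star .
\end{equation}
Apply these two identities and \eqref{eq:stable} to $\hat\theta_{j_l}$. They give $|y_l-(1+h)d^\star|\le C\zeta+\epsilon$. For arbitrary $\theta'$, the left side of \eqref{eq:ray} thus has norm at most $|b(y_l)|+\|E\|(C\zeta+\epsilon)$. This proves \eqref{eq:cert}.

\subsection{The error over the epochs}

Let $\nu_j=|\bar y_j-f(p_j)|$. At $\theta$, the objective in Algorithm \ref{alg:main} is at most $\nu_j+\epsilon+\omega Z\delta$. Hence $\theta'=\hat\theta_{j+1}$ satisfies
\[
|f_{\theta'}(p_j)-f(p_j)|+\max_l|f_{\theta'}(q_l)-y_l|+\omega|\theta'-\theta|\le2(\nu_j+\epsilon+\omega Z\delta).
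\]
We have $b(d^\star)=M'(f(p^\star)-f_{\theta'}(p^\star))$ and $b(y_l)=M'(y_l-f_{\theta'}(q_l))-M(y_l-f(q_l))$. By \eqref{eq:stable}, replacing $p_j$ by $p^\star$ changes $f_{\theta'}-f$ by at most $C\rho e_j$. For small $\rho$, \eqref{eq:cert} now gives
\begin{equation}\label{eq:recursion}
e_{j+1}\le\tfrac12e_j+C(1+\zeta/\omega)(\nu_j+\epsilon+\omega Z\delta),
\end{equation}
with $0/0=0$. We claim that for every $q\ge1$ and $j\le j^*$,
\begin{equation}\label{eq:moments}
\|e_j\|_{L^q}\le C_q\big(N_j^{-1/2}+\eta+\epsilon\big).
\end{equation}
We have $e_0\le CZN_0^{-1/2}$, $\|Z\|_{L^q}\le C_q$ and $\|\nu_j\|_{L^q}\le C_qN_j^{-1/2}$. In Cases (I)--(III), $\omega\delta=\eta$ and all moments of $\zeta/\omega$ are bounded. H\"older's inequality and iteration of \eqref{eq:recursion} give \eqref{eq:moments}, because $1/2<2^{-1/2}$.

In Case (IV) we use induction on $l$, for all $q$ at once. Suppose that \eqref{eq:moments} holds up to $j_l$, as it does for $j_1=0$. Since $N_{j_l}^{-1/2}\le\delta^l$, all moments of $\zeta/\omega=e_{j_l}/(\delta^l+\epsilon)$ are bounded. If $l<k$ and $j<j_{l+1}$, then $\delta^{l+1}\le N_j^{-1/2}$. If $l=k$, then $\delta^{l+1}=\eta$. In either event $\omega\delta\le N_j^{-1/2}+\eta+\epsilon$. The same iteration therefore extends \eqref{eq:moments} up to $j_{l+1}$, or up to $j^*$ when $l=k$.

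Since $N_{j^*}=T_1>T/4$, we conclude, with $e=e_{j^*}$, that
\begin{equation}\label{eq:learning}
T\,\E e^2+\E\sum_{t\le T_1}|f(p^t)-d^\star|^2\le C\Gamma .
\end{equation}

\subsection{Steering}

Let $\tau\ge T_1$ be the last period in which a price is posted. For $T_1\le t<\tau$ we have $f(p^{t+1})=\bar d+w_t+\beta_t$, where $\beta_t=B(g_{\bar\theta}-g)(\bar d+w_t)$. By \eqref{eq:stable}, $|\beta_t|\le Ce+C\rho|w_t|$. The definition of $w_t$ gives
\[
w_{t+1}=w_t-\frac{\beta_t+\xi^{t+1}}{T-t-1}.
\]
Put $Y_t=(T-t)|w_t|^2$, and let $\E_t$ denote expectation given the first $t$ periods. For small $\rho$,
\[
\E_tY_{t+1}-Y_t=-|w_t|^2-2w_t^\top\beta_t+\frac{|\beta_t|^2+\E_t|\xi^{t+1}|^2}{T-t-1}\le-\tfrac12|w_t|^2+Ce^2+\frac{C}{T-t-1}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:stable} and \eqref{eq:learning} give $\E Y_{T_1}\le C\Gamma$. Summing up to $\tau$ yields
\begin{equation}\label{eq:steer}
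\E Y_\tau+\E\sum_{T_1\le t<\tau}|w_t|^2\le C\Gamma .
\end{equation}
At time $\tau$, either $|w_\tau|>h$ or $\tau=T-1$. Hence $(T-\tau)(1+|w_\tau|)\le C(1+Y_\tau)$.

\paragraph*{Wrap-up.} We have $r^\star-r(d)\le\mu^\top(d^\star-d)+C|d-d^\star|^2$ for every $d$. We also have
\[
\sum_{t\le\tau}(d^\star-d^t)=\tau(d^\star-\bar d)+(T-\tau)w_\tau .
\]
Stopped sums of the noise after period $J$ have mean zero, and the first $J$ periods contribute $O(J)$. By \eqref{eq:stable}, \eqref{eq:learning} and \eqref{eq:steer},
\[
\E\Big[Tr^\star-\sum_{t\le\tau}(p^t)^\top d^t\Big]\le C\,\E\Big[J+Te^2+(T-\tau)(1+|w_\tau|)+\sum_{t\le\tau}|f(p^t)-d^\star|^2\Big]\le C\Gamma .
\]

It remains to restore the capacity constraints. On $\Acal$ we have $e_j\le C\rho$, so $Af(p_j)\le\frac32c$ for small $\rho$. The mean consumption up to any $t\le T_1$ is thus at most $\frac34Tc+O(J)$. A stock-out by time $T_1$ therefore has exponentially small probability on $\Acal$. By Cauchy--Schwarz, this event and $\Acal^c$ together contribute $O(1)$ to the regret. For $T_1\le t<\tau$,
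\[
A\sum_{i\le t}d^i=tA\bar d-(T-t)Aw_t\le Tc
\]
by the choice of $h$. So only the demand of period $\tau$ can be lost, which costs at most $C\,\E\max_t|d^t|\le C\sqrt{\log T}$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Regret controls the posted prices}

Every regular instance has $d^\star\ne0$. Otherwise $d^\star$ would be interior to $\Dcal$, and $p^\star=\mu=0$ would not be interior to $\Pcal$.

The function $\ell(p)=(p-\mu)^\top f(p)$ is strongly concave, and $\nabla\ell(p^\star)=d^\star-B^\top M^\top d^\star=0$. Also $\ell(p^\star)=-(d^\star)^\top Md^\star>0$ and $r^\star=\ell(p^\star)+\lambda^\top c$. By the capacity constraints, the revenue is at most $T\lambda^\top c$ plus the sum of $(p^t-\mu)^\top d^t$ over the served periods. At most one period with a posted price is not served. After the season ends, define $p^t$ to be any fixed point of $\Pcal$. Each such period loses $\ell(p^\star)$, and $\Pcal$ is bounded. Hence, with locally uniform constants,
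\begin{equation}\label{eq:loss}
\Reg_\theta(\pi)\ge\kappa\,\E\,\Loss-C\sqrt{\log T},\qquad\Loss=\sum_{t=1}^T|p^t-p^\star|^2 .
\end{equation}
This settles the case $s=0$. From now on $s\ge1$, and we may assume that $T$ is large.

\subsection{The hard family}

In the general model let $F=F_{\theta^\circ}$. In the symmetric model let $F$ be a face of dimension $\max\{1,n-a\}$ with $d^\star_{\theta^\circ}\in F\subseteq F_{\theta^\circ}$. Such a face exists, because the smallest face containing $d^\star_{\theta^\circ}$ has dimension $n-a$. From now on, $K\ne\{0\}$ denotes the direction space of $F$.

Choose $d_0$ in the relative interior of $F$, close to $d^\star_{\theta^\circ}$. Choose $\mu_0$ in the relative interior of the normal cone of $F$, close to $\mu_{\theta^\circ}$. Choose $M_0$ in the model, close to the inverse slope of $\theta^\circ$, such that
\[
u:=-M_0^\top d_0\notin K^\perp .
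\]
This is possible because $d_0\neq0$. Put $p_0=\mu_0+u$. The instance with inverse demand $p_0+M_0(d-d_0)$ is interior to $\Theta$. Its marginal revenue at $d_0$ is $\mu_0$, so its optimal demand is $d_0$ and its exposed face is $F$.

Let $V_0=\{0\}$ in the general model and $V_0=K\cap u^\perp$ in the symmetric model. In both models $V_0$ has codimension $k_1$. Let $\Lcal$ be the space of matrices that vanish on $V_0$, required to be symmetric in the symmetric model. For $0<\eta\le\delta$ define
\[
\varphi(\Delta)=\Pi_K\Delta^\top d_0,\qquad \|\Delta\|_*^2=\frac{\|\Delta\|_F^2}{\delta^2}+\frac{|\varphi(\Delta)|^2}{\eta^2}.
\]
Draw $\Delta$ uniformly from $\Ecal=\{\Delta\in\Lcal:\|\Delta\|_*\le1\}$, put $M=M_0+\Delta$, and let
\[
f_\Delta(p)=d_0+M^{-1}(p-p_0).
\]
Throughout, $\delta$ is below a small constant. These instances then lie in $\Theta$. By Lemma \ref{lem:geometry} and continuity, their optimal demands lie in the relative interior of $F$. The first-order condition on $F$ is $\Pi_K(M+M^\top)(d^\star_\Delta-d_0)=-\varphi(\Delta)$. Hence
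\begin{equation}\label{eq:optimum}
p^\star_\Delta=p_0+\Lambda\varphi(\Delta)+O(\delta\eta)
\end{equation}
for a fixed injective linear map $\Lambda$ on $K$. In particular, $|p^\star_\Delta-p_0|\le C\eta$.

\subsection{What exact requests leave hidden}

Let $k<k_1$, and consider a procedure that sees only an independent random seed and $k$ exact answers. A request is equivalent to a product with $M^{-1}$, and $M^{-1}$ is known on $M_0V_0$. After removing known components and adding requests if necessary, we may assume that the procedure observes $y_l=M^{-1}q_l$ for $l=1,\dots,k$. Here the $q_l$ are adaptively chosen, orthonormal, and orthogonal to $M_0V_0$. Let $\Gcal_l$ be generated by the seed and the first $l$ products, and put
\[
V_l=V_0+\spn(y_1,\dots,y_l),\qquad\Lcal_l=\{H\in\Lcal:HV_l=0\}.
\]
The perturbations consistent with these products form the slice $\Ecal\cap(\Delta+\Lcal_l)$.

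For nonnegative random variables we write $X\gtrsim Y$ if, for every $\beta>0$, there is $\kappa>0$ with $\P(X\ge\kappa Y)\ge1-\beta$. The constant must be independent of $\delta$, $\eta$ and the procedure. A bounded number of such relations can be chained.

\begin{lemma}\label{lem:anti}
Let $\Psi$ be a rational function on $\Lcal$ of bounded degree, with $\Gcal_l$-measurable coefficients and a denominator that does not vanish on $\Ecal$. Then
\[
|\Psi(\Delta)|\gtrsim\sup\big\{|\partial_H\Psi(\Delta)|+|\partial_H^2\Psi(\Delta)|:H\in\Lcal_l,\ \|H\|_*\le1\big\}.
\]
\end{lemma}

Because of the supremum, a direction $H$ used with this lemma may depend on $\Delta$.

\begin{lemma}\label{lem:hidden}
We have $\max\{|\varphi(H)|:H\in\Lcal_k,\ \|H\|_F=1\}\gtrsim\delta^x$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:lemmas}. Suppose that $\eta\le\delta^{1+x}$. A maximizer $H$ in Lemma \ref{lem:hidden} then satisfies $|\varphi(H)|/\|H\|_*\gtrsim\eta$. Let $\hat p$ be $\Gcal_k$-measurable, and apply Lemma \ref{lem:anti} to each coordinate of $p_0+\Lambda\varphi(\Delta)-\hat p$. It shows that this vector has norm $\gtrsim\eta$. By \eqref{eq:optimum}, there is $\kappa_1\in(0,1)$ such that, for all small $\delta$,
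\begin{equation}\label{eq:estimate}
\P\big(|\hat p-p^\star_\Delta|\ge\kappa_1\eta\big)\ge0.9 .
\end{equation}

\subsection{Removing the sales data}

\paragraph*{Case (I): the term $T^{1/(2+x)}$, for $k<k_1$.} Answer all requests exactly. Take $\delta=\kappa_0T^{-1/(4+2x)}$ and $\eta=\delta^{1+x}$, so that $T\delta^2\eta^2=\kappa_0^{4+2x}$. Let $\P$ be the joint law of $\Delta$ and the run of $\pi$. Let $\tilde\P$ be the law when requests are still answered by $f_\Delta$ but sales are generated by $f_0$. Since $|f_\Delta(p)-f_0(p)|\le C\delta|p-p_0|$, the chain rule gives
\begin{equation}\label{eq:kl}
\mathsf{KL}(\P\,\|\,\tilde\P)\le C\delta^2\big(\E\,\Loss+T\eta^2\big).
\end{equation}
Suppose that $\E\,\Loss\le\kappa_1^2T\eta^2/10$, and let $\bar p=T^{-1}\sum_tp^t$. Jensen's and Markov's inequalities give $\P(|\bar p-p^\star_\Delta|\ge\kappa_1\eta)\le0.1$. For small $\kappa_0$, \eqref{eq:kl} and Pinsker's inequality bound the probability of this event under $\tilde\P$ by $0.2$.

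Under $\tilde\P$, however, the whole run is a function of the $k$ answers and an independent seed, which consists of the demand noise and the policy's randomization. This contradicts \eqref{eq:estimate}. Hence $\E\,\Loss\ge\kappa T\eta^2\ge\kappa T^{1/(2+x)}$.

\paragraph*{Case (II): the term $\min\{\epsilon^2T,\sqrt T\}$, for any $k$ and $\epsilon>0$.} Take $\delta=\eta=\kappa_0\min\{\epsilon,T^{-1/4}\}$, and answer every request $q$ by $f_0(q)$. For small $\kappa_0$ these answers are admissible for all $\Delta\in\Ecal$. They carry no information, so \eqref{eq:estimate} applies under $\tilde\P$ with $k=x=0$. The argument of Case (I) gives $\E\,\Loss\ge\kappa T\eta^2\ge\kappa\min\{\epsilon^2T,\sqrt T\}$.

\paragraph*{Wrap-up.} Use the case that gives the larger term of \eqref{eq:rate}, and average \eqref{eq:loss} over $\Delta$. \qed

\section{Proof of Proposition \ref{prop:advance}}\label{app:advance}

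Use the same family, with a small constant $\delta$ and with $\eta=\kappa_0T^{-1/4}\le\delta^{1+x}$. Let $H$ be a $\Gcal_k$-measurable maximizer in Lemma \ref{lem:hidden}. The event $\Acal=\{|\varphi(H)|\ge\kappa\delta^x\}$ has probability at least $0.9$. Let $\Delta'$ be the midpoint of the chord $\Ecal\cap(\Delta+\R H)$. Define $\tilde\P$ by generating the sales from $f_{\Delta'}$ on $\Acal$, and from $f_\Delta$ otherwise.

Under $\tilde\P$ and on $\Acal$, the average price $\bar p$ depends only on $\Gcal_k$, the chord and independent noise. Along the chord, $\varphi$ moves at speed at least $\kappa\eta$ per unit of $\|\cdot\|_*$-length. By \eqref{eq:chord} below, there is $\kappa_2\in(0,1)$, independent of $\delta$ and $\eta$, such that
\[
\tilde\P\big(\Acal\cap\{|\bar p-p_0-\Lambda\varphi(\Delta)|<2\kappa_2\eta\}\big)\le0.1 .
\]
Now fix $\delta$ so that the remainder in \eqref{eq:optimum} is at most $\kappa_2\eta$. Then $\tilde\P(|\bar p-p^\star_\Delta|\ge\kappa_2\eta)\ge0.8$.

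Since $|\varphi|\le\eta$ on $\Ecal$ and $\delta$ is fixed, we have $\|\Delta-\Delta'\|_F\le C\eta$ on $\Acal$. Thus \eqref{eq:kl} holds with $\eta^2$ in place of $\delta^2$. For small $\kappa_0$, Markov's and Pinsker's inequalities again force $\E\,\Loss\ge\kappa T\eta^2$. The result follows from \eqref{eq:loss}. \qed

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:geometry}}

By strong concavity, $d^\star_\theta$, $p^\star_\theta$ and $\mu_\theta$ are continuous in $\theta$. So regularity is an open condition, and a row that is slack at $\theta$ stays slack nearby. Consider the faces of $\Dcal$ that are not contained in $F_\theta$. Their normal cones are closed and finite in number, and none of them contains $\mu_\theta$. Hence none contains $\mu_{\theta'}$ for $\theta'$ near $\theta$, which gives $F_{\theta'}\subseteq F_\theta$.

Cover $\Theta$ by finitely many such open neighborhoods, with centers in $\Theta$. By compactness, there is $\rho_0$ such that each closed $\rho_0$-ball centered in $\Theta$ lies in one of them, say that of $\theta$. Let $K$ be an $s$-dimensional subspace containing the direction space of $F_\theta$. Let $I$ be a maximal independent set of rows that are tight at $d^\star_\theta$. Then (i) holds because $d^\star_{\theta'}\in F_\theta$, and (ii) holds by complementary slackness. \qed

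\subsection{Proof of Lemma \ref{lem:anti}}

We first describe the conditional law of $\Delta$. Inversion is bi-Lipschitz near $M_0$ and preserves symmetry. It turns a constraint $My=q$ into the constraint $Bq=y$. So it maps each affine slice defined by such constraints, locally, onto an affine slice, and it distorts Lebesgue measure on that slice by a bounded factor.

In particular, $B=M^{-1}$ has a density on an affine space that varies by at most a constant factor over its support. The products are adaptively chosen linear measurements of $B$. By Fubini's theorem, applied one product at a time, the conditional density of $B$ given $\Gcal_l$ is the normalized restriction of this density to the consistent slice. Mapping back, the conditional density of $\Delta$ varies by at most a constant factor over $\Ecal\cap(\Delta+\Lcal_l)$.

Fix a $\Gcal_l$-measurable $H\in\Lcal_l$ with $\|H\|_*=1$, and condition also on the chord $\Ecal\cap(\Delta+\R H)$. The position of $\Delta$ on the chord has density at most $C$ divided by the length of the chord. For $\gamma\in(0,1)$, we have $\|\Delta\|_*\le1-\gamma$ with probability at least $1-n^2\gamma$, and the chord then has length at least $2\gamma$. Therefore, for any subset $\mathcal S$ of the chord that has length at most $2\gamma^2$ and is determined by the conditioning,
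\begin{equation}\label{eq:chord}
\P(\Delta\in\mathcal S)\le C\gamma .
\end{equation}

On the line through the chord, $\Psi$ is either identically zero or a rational function of one variable with boundedly many complex zeros and poles. In the latter case, by \eqref{eq:chord}, $\Delta$ is at distance at least $\gamma^2$ from all of them, outside an event of probability $C\gamma$. Factoring $\Psi$ then gives $|\partial_H\Psi|\le C\gamma^{-2}|\Psi|$ and $|\partial_H^2\Psi|\le C\gamma^{-4}|\Psi|$ at $\Delta$. In the former case these bounds are trivial.

Apply this to the elements of a $\|\cdot\|_*$-orthonormal basis of $\Lcal_l$ and to their normalized pairwise sums. Linearity and polarization extend the bounds to all directions. \qed

\subsection{Proof of Lemma \ref{lem:hidden}}

\paragraph*{Case (I): the general model.} Let $\gamma=\|\Pi_{V_k^\perp}\Pi_K\|$. There is a unit vector $w\perp V_k$ with $|\Pi_Kw|=\gamma$. The matrix $H=d_0w^\top/|d_0|$ lies in $\Lcal_k$ and has $|\varphi(H)|=|d_0|\gamma$. So it suffices to show that $\gamma\gtrsim\delta^x$. If $k<s$, then $\gamma=1$. Assume now that $s\le k<n$.

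Let $R_l$ be the matrix with columns $\Pi_{K^\perp}y_1,\dots,\Pi_{K^\perp}y_l$. Let $W_l^j$ be the largest $j$-dimensional volume spanned by $j$ of these columns, with $W_l^0=1$. By the Cauchy--Binet formula, $W_l^j$ is within a constant factor of the product of the $j$ largest singular values of $R_l$. We claim that
\begin{equation}\label{eq:volume}
W_l^j\gtrsim\delta\,W_{l-1}^{j-1}\qquad\text{for }1\le j\le\min\{l,n-s\}.
\end{equation}
Choose $j-1$ columns that attain $W_{l-1}^{j-1}$, and a $\Gcal_{l-1}$-measurable unit vector $\nu\in K^\perp$ orthogonal to them. Then $W_l^j\ge|\Psi|\,W_{l-1}^{j-1}$ for $\Psi=\nu^\top M^{-1}q_l$.

Since $u\notin K^\perp$, no unit vector $\nu\in K^\perp$ has $M_0^{-\top}\nu$ parallel to $d_0$. By compactness, for small $\delta$ there is a unit vector $z\perp d_0$ with $|\nu^\top M^{-1}z|\ge\kappa$. Since the requests are orthonormal, there is a unit vector $w\perp V_{l-1}$ with $w^\top y_l\ge\kappa$. The matrix $H=\delta zw^\top$ lies in $\Lcal_{l-1}$ and has $\varphi(H)=0$, so $\|H\|_*=1$. Moreover,
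\[
|\partial_H\Psi|=\delta\,|\nu^\top M^{-1}z|\,|w^\top y_l|\ge\kappa\delta .
\]
Lemma \ref{lem:anti} gives \eqref{eq:volume}.

Put $i=k-s+1\le n-s$, and let $\varsigma$ be the $i$-th largest singular value of $R_k$. By \eqref{eq:volume}, $W_i^i\gtrsim\delta^i$. For $i\le l\le k$, the $i$-th singular value of $R_l$ is at most $\varsigma$, so $W_l^i\le C\varsigma W_l^{i-1}$. With \eqref{eq:volume}, this gives $\varsigma W_{l+1}^i\gtrsim\delta W_l^i$ for $i\le l<k$. There are $s-1$ such steps, and $W_k^i\le C\varsigma$. Therefore
\[
\varsigma^s\gtrsim\varsigma^{s-1}W_k^i\gtrsim\delta^{s-1}W_i^i\gtrsim\delta^k .
\]
Finally, suppose that $\gamma\le1/2$. Then $\Pi_{V_k}K$ is an $s$-dimensional subspace of $V_k$ on which $|\Pi_{K^\perp}y|\le2\gamma|y|$. The Courant--Fischer theorem gives $\varsigma\le C\gamma$. This bound is trivial if $\gamma>1/2$. Hence $\gamma\gtrsim\delta^{k/s}$.

\paragraph*{Case (II): the symmetric model.} Put $G=-M$. We use the inner product $\langle v,v'\rangle=v^\top Gv'$ and its norm $\|v\|$, which is uniformly equivalent to $|v|$. Let $e=\Pi_Ku/|\Pi_Ku|$, so that $K=V_0\oplus\spn(e)$. We view $H\in\Lcal$ as a bilinear form. Then $|\varphi(H)|=|H(d_0,e)|$.

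Let $X_l=(MV_l)^\perp$ be the $G$-orthogonal complement of $V_l$. It has dimension $k_1-l$. Let $\tilde d_l$ and $\tilde e_l$ be the components of $d_0$ and $e$ in $X_l$, under the decomposition $\R^n=V_l\oplus X_l$. The space $X_l$ and these two vectors are $\Gcal_l$-measurable. Restriction identifies $\Lcal_l$ with the space of all symmetric forms on $X_l$, with uniformly equivalent norms. For $H\in\Lcal_l$ we have $|\varphi(H)|=|H(\tilde d_l,\tilde e_l)|$.

Let $\psi_l=\langle\tilde d_l,\tilde e_l\rangle$, and let $S_l$ be the area spanned by $\tilde d_l$ and $\tilde e_l$. We prove by induction on $l\le k$ that
\begin{equation}\label{eq:two}
|\psi_l|\gtrsim\delta^l,\qquad\text{and}\qquad S_l\gtrsim\delta^l\ \text{ if }l\le k_1-2 .
\end{equation}
This proves the lemma, because the element of $\Lcal_k$ that equals $\langle\cdot,\cdot\rangle$ on $X_k$ has bounded norm and $|\varphi(H)|=|\psi_k|$.

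\emph{Base case.} Since $M_0d_0=-u\perp V_0$, we have $\tilde d_0=d_0$. Hence $\psi_0=u^\top e+O(\delta)\ge\kappa$. If $k_1\ge2$, then $K\ne\R^n$, and some row $A_i$ is tight on $F$. It vanishes on $K$, while $A_id_0=c_i>0$. So $d_0\notin K$, the vectors $d_0$ and $e$ are independent modulo $V_0$, and $S_0\ge\kappa$.

\emph{Notation for step $l$.} Write $\tilde d,\tilde e,\psi,S,X$ for the quantities at step $l-1$. As $l\le k<k_1$, we have $\dim X\ge2$, and both bounds in \eqref{eq:two} hold at $l-1$. Let $q$ be the unique vector of $V_{l-1}^\perp$ that equals $q_l$ modulo $MV_{l-1}$. It is nonzero and $\Gcal_{l-1}$-measurable. The unit vector $y=G^{-1}q/\|G^{-1}q\|$ lies in $X$, and $V_l=V_{l-1}+\spn(y)$. Call a symmetric form $H$ on $X$ \emph{admissible} if $H(\tilde d,\tilde e)=0$ and its norm is at most a small constant times $\delta$. Admissible forms have $\|H\|_*\le1$.

\emph{The area.} Suppose that $l\le k_1-2$, so that $\dim X\ge3$. Choose a nonzero $\Gcal_{l-1}$-measurable $\nu\in V_{l-1}^\perp$ with $\nu^\top\tilde d=\nu^\top\tilde e=0$. Let $\Psi=\nu^\top G^{-1}q$. The form $H=\kappa\delta(\nu q^\top+q\nu^\top)/(|\nu||q|)$ is admissible, and
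\[
|\partial_H\Psi|=\frac{\kappa\delta}{|\nu||q|}\Big((\nu^\top G^{-1}\nu)(q^\top G^{-1}q)+\Psi^2\Big).
\]
Lemma \ref{lem:anti} gives $|\Psi|\gtrsim\delta|\nu||q|$. Hence $\dist(y,\spn(\tilde d,\tilde e))\gtrsim\delta$. Computing the volume spanned by $\tilde d,\tilde e,y$ in two ways, we get
\[
S_l=S\cdot\dist(y,\spn(\tilde d,\tilde e))\gtrsim\delta S .
\]

\emph{The inner product.} Write $\tilde d=d_\parallel y+\tilde d_l$ and $\tilde e=e_\parallel y+\tilde e_l$. Then $\psi_l=\psi-d_\parallel e_\parallel$ is the value of the rational function
\[
\Psi=\tilde d^\top G\tilde e-\frac{(q^\top\tilde d)(q^\top\tilde e)}{q^\top G^{-1}q}.
\]
Let $H$ be admissible, and let $\hat H=G^{-1}H$ be the associated self-adjoint operator on $X$. Expanding $(G-tH)^{-1}$ in $t$ gives
\begin{equation}\label{eq:derivatives}
|\partial_H\Psi|=|d_\parallel e_\parallel H(y,y)|,\qquad|\partial_H^2\Psi|=2|d_\parallel e_\parallel|\big(\|\hat Hy\|^2-H(y,y)^2\big).
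\end{equation}
We show that $|\psi_l|\gtrsim\delta\min\{|\psi|,S\}$. We may restrict attention to the event $|\psi_l|\le|\psi|/2$, on which $|\psi|/2\le|d_\parallel e_\parallel|\le3|\psi|/2$. We use two choices of $H$.

First, consider the forms $H(v,v')=\langle y,v\rangle\langle z,v'\rangle+\langle z,v\rangle\langle y,v'\rangle$ with $z\in X$. Since $\dim X\ge2$, one of them is admissible with $\|z\|=\kappa\delta$. It has $H(y,y)=2\langle z,y\rangle$ and $\|\hat Hy\|^2-H(y,y)^2=\|z\|^2-\langle z,y\rangle^2$. By \eqref{eq:derivatives} and Lemma \ref{lem:anti},
\begin{equation}\label{eq:second}
|\psi_l|\gtrsim\delta^2|\psi| .
\end{equation}

Second, put $v=d_\parallel\tilde e_l+e_\parallel\tilde d_l$ and $\Omega=\|v\|+\|\tilde d_l\|\|\tilde e_l\|$. For every $H$,
\[
H(\tilde d,\tilde e)=d_\parallel e_\parallel H(y,y)+H(y,v)+H(\tilde d_l,\tilde e_l).
\]
The three terms involve different blocks of $H$ under $X=\spn(y)\oplus X_l$. With blocks of norm $O(\delta)$, the last two terms can sum to any value in $[-\kappa\delta\Omega,\kappa\delta\Omega]$, and can thus cancel a first term of that size. Hence some admissible $H$ has $|d_\parallel e_\parallel H(y,y)|\ge\kappa\delta\min\{|\psi|,\Omega\}$. This gives
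\begin{equation}\label{eq:first}
|\psi_l|\gtrsim\delta\min\{|\psi|,\Omega\}.
\end{equation}

To combine the two bounds, note that
\[
S^2=\|d_\parallel\tilde e_l-e_\parallel\tilde d_l\|^2+S_l^2=\|v\|^2-4d_\parallel e_\parallel\psi_l+S_l^2\le\Omega^2+6|\psi||\psi_l| .
\]
If $\Omega\ge S/2$, then \eqref{eq:first} is the required bound. Otherwise $|\psi||\psi_l|\ge S^2/8$, and \eqref{eq:second} gives $\psi_l^2\gtrsim\delta^2|\psi||\psi_l|\ge\delta^2S^2/8$. In both cases $|\psi_l|\gtrsim\delta\min\{|\psi|,S\}\gtrsim\delta^l$, which completes the induction. \qed

\end{document}
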